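# Single-Index Interactions in Functional Linear Models: A Statistical-Query Dichotomy Between Rank One and Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study functional linear models in which a single index of $d$ covariates modifies the effect of a curve along $r$ orthonormal directions. The case $r=1$ is the model of Li, Wang and Carroll (2010) with the identity link. We assume that the curve enters through at most $d$ observed features, that features and covariates are sub-Gaussian, and that the interaction functions are bounded and Lipschitz with at most $k$ monotone pieces. The first two moments of the features may vary with the covariates by a small amount $\delta$.

For $r=1$, a polynomial-time estimator attains any prescribed prediction error from $d^{2k+5}$ observations as $d\to\infty$. For $r\ge2$, $k\ge3$ and every small $\delta>0$, no fixed power of $d$ suffices for statistical-query algorithms that make polynomially many queries. At effective sample size $n=d^K$, their best limiting worst-case error is $e^{-\Theta(K)}=n^{-\Theta(1/\log d)}$, and our estimator attains this order. The lower bound uses a binary response, exactly Gaussian covariates and two binary features. Exhaustive search needs only $n/d\to\infty$ for every rank.

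**Keywords:** Computational lower bounds; Curse of dimensionality; Functional data analysis; Interactions; Rational approximation; Single-index models; Statistical queries

## 1 Introduction

This paper concerns the regression of a scalar response on a curve whose effect is modified by many covariates. The functional linear model (Müller and Stadtmüller, 2005) accommodates such modification when its coefficient function is allowed to vary (Wu, Fan and Müller, 2010). With several covariates it is usual to let the coefficients depend on a single index; see Carroll, Fan, Gijbels and Wand (1997), Xia and Li (1999) and Fan, Yao and Cai (2003). Li, Wang and Carroll (2010), henceforth LWC, brought this idea to functional predictors. For parsimony, they let the index modify only one linear combination of the features of the curve. We call this an interaction of rank one.

The purpose of the index is to avoid the curse of dimensionality. However, the index must first be found. LWC follow Xia, Tong, Li and Zhu (2002) in starting from a kernel smoother in all $d$ covariates, and their theory keeps $d$ fixed. We ask whether the curse can be avoided by a feasible computation when $d$ grows. The answer turns on the rank restriction that LWC adopted for parsimony.

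Much is known for ordinary single-index regression. Monotone links can be learned in polynomial time under general designs (Kalai and Sastry, 2009; Kakade, Kalai, Kanade and Shamir, 2011). For Gaussian and spherical designs, the required power of $d$ is determined by an orthogonal expansion of the link (Damian, Pillaud-Vivien, Lee and Bruna, 2024; Joshi, Koubbi, Misiakiewicz and Srebro, 2025; Latourelle-Vigeant and Misiakiewicz, 2026). Under a Gaussian design, a nonconstant link with $k$ monotone pieces is correlated with a polynomial of degree $k$, so a large power requires an oscillating link.

An interaction model has a further ingredient. The covariance of the curve generally depends on the covariates (Cardot, 2007; Jiang and Wang, 2010). We show that an arbitrarily small dependence of this kind can make the required power of $d$ unbounded, even when the interaction functions have at most two turning points.

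The model is defined in Section 2. In Section 3 we construct a regression tree with polynomial splits. For rank one it attains any prescribed accuracy from a fixed power of $d$ observations, although the main effects, the interacting direction, the index and the dependence are all unknown. For higher rank and weak dependence, its error at $n=d^K$ is at most $Ce^{-cK}$.

In Section 4 we show that this exponential order cannot be improved by statistical-query algorithms, already for rank two with three monotone pieces. Since $e^{-cK}=n^{-c/\log d}$, the rank-two model then behaves like a nonparametric regression in about $\log d$ variables. To our knowledge, neither this rate nor the separation between ranks has appeared before.

Several of our tools are borrowed. Refining a partition until residuals are uncorrelated with simple functions is the idea of Kalai (2007), Hébert-Johnson et al. (2018) and Globus-Harris et al. (2023), and spectral splitting rules appear in Li, Lue and Chen (2000). Newman's (1964) rational approximation was applied to threshold functions by Beigel, Reingold and Spielman (1995) and Klivans and Servedio (2008). Hiding a direction by matching Gaussian moments is due to Diakonikolas, Kane and Stewart (2017). The lower bounds closest in spirit to ours concern bounded label noise (Diakonikolas and Kane, 2022) and missing data (Verchand et al., 2026). In our problem the regression model holds exactly and nothing is missing.

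Section 5 contains concluding remarks, and the Appendix contains the proofs.

## 2 Model and Data Structure

We observe independent copies of $(Y,X,Z)$, where $X$ is a curve and $Z\in\mathbb R^d$. As in the fixed-basis setting of LWC, the curve enters through $p\le d$ observed features
$$\xi_j=\omega_j^{-1/2}\int\psi_j(t)\{X(t)-\mu_X(t)\}\,dt,$$
for example standardized principal component scores with known eigenfunctions $\psi_j$ and eigenvalues $\omega_j$. With $U=\theta^{\mathrm T}Z$, the model is
$$
E(Y\mid X,Z)=\mu(\xi,Z)=\beta^{\mathrm T}Z+\alpha(U)^{\mathrm T}\xi,\qquad
\alpha(u)=\alpha_0+\sum_{l=1}^rS_l(u)\,\alpha_l. \tag{1}
$$
The vectors $\beta,\theta,\alpha_0,\dots,\alpha_r$ and the functions $S_l$ are unknown. When $r=1$, this is the mean structure of LWC with the identity link. We make the following assumptions, for fixed $k$, $r$ and $B\ge3$.

**Assumption (C1)**

(C1.1) $\|\theta\|=1$, $\|\beta\|\le B$, $\|\alpha_0\|\le B$, and $\alpha_1,\dots,\alpha_r$ are orthonormal.

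(C1.2) Each $S_l$ is bounded by $B$ and is $B$-Lipschitz. The real line is a union of at most $k$ intervals on each of which $S_l$ is monotone.

**Assumption (C2)** $EY^4\le B^4$, and for all unit vectors $a$ of the appropriate length,
$$E\exp\{(a^{\mathrm T}Z)^2/B^2\}\le2,\qquad E\exp\{(a^{\mathrm T}\xi)^2/B^2\}\le2.$$

**Assumption (C3)** With $\nu(Z)=E(\xi\mid Z)$ and $\Sigma(Z)=E(\xi\xi^{\mathrm T}\mid Z)$, almost surely
$$\|\nu(Z)\|+\|\Sigma(Z)-I\|_F\le\delta\le1/2.$$

Here $\|\cdot\|_F$ is the Frobenius norm. The covariates may be discrete, and no smoothness is required of $\nu$ or $\Sigma$. Let $\mathcal M_d(r,\delta)$ be the set of laws satisfying (1) and (C1)–(C3). An estimator is judged by
$$\mathrm{Err}(\hat\mu)=E\{\hat\mu(\xi,Z)-\mu(\xi,Z)\}^2,$$
where the expectation is over a new subject.

Without a limit on computation, the rank is immaterial. Discretizing the vectors and the Lipschitz functions gives an $\epsilon$-net of regression functions with $\exp(C_\epsilon d)$ elements and bounded fourth moments. By Hoeffding's inequality, minimizing a truncated squared loss over such a net attains any prescribed error once $n/d\to\infty$.

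## 3 Model Estimation in Polynomial Time

### 3.1 A Regression Tree With Polynomial Splits

Fix a degree $D\ge1$ and a depth $T$. Let $\phi(z)$ be the $D$-fold tensor power of $(1,z^{\mathrm T})^{\mathrm T}$, so that $f_a=a^{\mathrm T}\phi$ ranges over the polynomials of degree at most $D$. Regard
$$\Phi=(Y,\ \xi Y,\ \xi,\ \xi\xi^{\mathrm T}-I)$$
as a single vector. Divide the sample into $T+1$ equal parts, and start from the partition $\mathcal P_0=\{\mathbb R^d\}$.

**Stage 1 (Partition)** For $s=1,\dots,T$, refine each cell $A$ of $\mathcal P_{s-1}$ using the $s$th part of the sample.

1. Within $A$, compute the sample covariance matrix $\hat G_A$ between $\Phi$ and $\phi(Z)$. Let $\hat H_A$ be $I$ plus the sample mean of $\phi\phi^{\mathrm T}$.
2. Let $\hat a$ maximize $\|\hat G_Aa\|$ subject to $a^{\mathrm T}\hat H_Aa=1$. This is a singular value problem.
3. Round $f_{\hat a}$ toward zero to a multiple of $1/T$, and clip it to $[-T,T]$. Split $A$ into the level sets of the result.

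A cell in which these steps are undefined is left unchanged. The new partition is $\mathcal P_s$.

**Stage 2 (Local fits)** Using the last part of the sample, regress $Y$ on $(1,\xi)$ by least squares within each cell of $\mathcal P_T$, restricting the coefficient vector to have norm at most $\log d$. Call the fitted function $\hat\mu$.

For fixed $D$ and $T$ the computing time is polynomial in $n$ and $d$. The tree splits on the moments of the features as well as on the response, and our proofs use both.

### 3.2 Asymptotic Theory

Limits are taken as $d\to\infty$.

**THEOREM 1** *(Rank one) Suppose that $r=1$, or that $\delta=0$. Take $D=k+1$ and $n\ge d^{2k+5}$. For every $\epsilon>0$ there is a depth $T$ such that*
$$\sup_{\mathcal M_d(r,\delta)}\Pr\{\mathrm{Err}(\hat\mu)>\epsilon\}\to0.$$

**THEOREM 2** *(General rank) Suppose that $\delta\le1/(8\sqrt r)$. There are $c,C>0$, depending only on $(k,r,B)$, with the following property. For every $D\ge1$ there is a depth $T$ such that, if $n\ge d^{2D+3}$,*
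$$\sup_{\mathcal M_d(r,\delta)}\Pr\{\mathrm{Err}(\hat\mu)>Ce^{-cD}\}\to0.$$

**Remarks:**

1. Uniform approximation of a Lipschitz function by a polynomial of degree $D$ has worst-case error of order $1/D$. Theorem 2 obtains an exponentially small error from polynomials of the same degree.

2. Within a cell, let $e(u)$ be the vector of the $S_l(u)$ minus a constant vector. The tree makes $\Lambda(Z)e(U)$ nearly orthogonal to polynomials, where $\Lambda(Z)$ is an unknown $r\times r$ matrix close to $I$. For $r=1$ this matrix is a positive number and cannot change the sign of $e$. For $r\ge2$ it can rotate $e$. A polynomial must then follow the direction of $e$, which is a problem of rational approximation.

3. When $\delta=0$, the conditional mean of $\xi Y$ is $\alpha(U)$, and the problem is essentially ordinary single-index regression. We include this case only for contrast.

## 4 Lower Bounds for Rank Two

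### 4.1 Background

A *statistical-query algorithm* (Kearns, 1998; Feldman et al., 2017) sees the data only through averages. It adaptively chooses functions $h(Y,\xi,Z)$ with $|h|\le1$, and an oracle returns each $Eh$ with an arbitrary error of at most $\tau$. It may do unlimited computation between queries. We call $n=\tau^{-2}$ its effective sample size. Lower bounds in this model are unconditional theorems about this class of algorithms. They are evidence, and not proof, of hardness for all polynomial-time algorithms.

### 4.2 Two Features and Gaussian Covariates

Let $g^{-1}(x)$ be either $x$ or $\tanh(x/2)$. For a response coded as $\pm1$, the second choice is logistic regression. Given functions $S_1,S_2,\rho$, define a law $P_\theta$ by
$$
\begin{gathered}
Z\sim N(0,I_d),\qquad \Pr(\xi\mid Z)=\tfrac14\{1+\rho(U)\xi_1\xi_2\}\quad\text{for }\xi\in\{-1,1\}^2,\\
Y\in\{-1,1\},\qquad E(Y\mid\xi,Z)=g^{-1}\{S_1(U)\xi_1+S_2(U)\xi_2\}.
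\end{gathered}\tag{2}
$$
The curve depends on the covariates only through the conditional correlation $\rho(U)$ of its two features. Let $P_0$ be the law with $S_1=S_2=\rho=0$.

**THEOREM 3** *(Hardness of rank two) Fix $\delta\in(0,1/2]$ and $K\ge1$. There are functions $S_1,S_2,\rho$, not depending on $d$, with $|\rho|\le\delta/2$ and $E\rho(U)=0$, for which the following hold.*

*(a) $S_1$ and $S_2$ are infinitely differentiable, with two and three monotone pieces respectively. They and their first two derivatives are bounded by $1/2$.*

*(b) Let $\theta$ be uniform on the sphere. Consider any statistical-query algorithm with effective sample size $d^K$ that makes at most $\exp(\sqrt d)$ queries and returns $\hat\mu$ and a unit vector $\hat\theta$. There is a valid oracle for which, with probability tending to one,*
$$\mathrm{Err}(\hat\mu)\ge e^{-CK}\qquad\text{and}\qquad|\hat\theta^{\mathrm T}\theta|\le d^{-1/4},$$
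*where $C$ depends only on $\delta$.*

*(c) Let $W$ be a statistic of $n\le d^K$ observations that is a sum of $P_0$-square-integrable functions, each involving at most $\sqrt d$ observations. The difference between the mean of $W$ under $P_\theta$, averaged over $\theta$, and its mean under $P_0$ is $o(1)$ times its standard deviation under $P_0$.*

The next result shows that discreteness is not the source of the difficulty when the curve has many features.

**THEOREM 4** *(Continuous features) Fix $\delta\in(0,1/2]$, $K\ge1$ and $k\ge3$, and let $p=d$. There is a family of laws in $\mathcal M_d(2,\delta)$, indexed by $(\theta,\alpha_1,\alpha_2)$, in which $Z\sim N(0,I_d)$, $Y$ is binary, and $\xi$ given $Z$ has a density at most $3/2$ times the standard normal density. For uniformly random $(\theta,\alpha_1,\alpha_2)$, Theorem 3(b) holds with $e^{-CK}$ replaced by a constant $c(K,\delta)>0$.*

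### 4.3 The Optimal Rate

Consider statistical-query algorithms with effective sample size $d^K$ and polynomially many queries. Let $\mathcal R(K)$ be the infimum of those $\epsilon$ for which some such algorithm has $\Pr\{\mathrm{Err}(\hat\mu)>\epsilon\}\to0$, uniformly over $\mathcal M_d(r,\delta)$ and over valid oracles.

**THEOREM 5** *(Dichotomy) Let $k\ge3$ and $0\le\delta\le1/(8\sqrt r)$.*

*(a) If $r=1$ or $\delta=0$, then $\mathcal R(K)=0$ for all $K\ge4k+10$.*

*(b) If $r\ge2$ and $\delta>0$, then for constants $c,C>0$ depending only on $(k,r,B,\delta)$,*
$$e^{-CK}\le\mathcal R(K)\le Ce^{-cK}\qquad\text{for all }K\ge10.$$

*The upper bounds are attained in polynomial time.*

**Remarks:**

1. Theorem 3(b) holds even if $S_1$, $S_2$ and $\rho$ are known. It rules out a consistent statistical-query pilot for the index, and part (c) shows that low-order statistics cannot separate the model from one with no interaction. The hard functions depend on $K$.

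2. In (2), put $Y'=Y\xi_1$ and regard $A=\xi_1\xi_2$ as a treatment. Then $E(Y'\mid A,Z)=g^{-1}\{S_1(U)+S_2(U)A\}$, and $\xi_1$ is independent of $(Y',A,Z)$. Theorem 3 therefore also applies to a single-index treatment effect with a single-index baseline, with a propensity score within $\delta/4$ of one half.

## 5 Conclusions

Under (C1)–(C3), the rank-one interaction of LWC with the identity link can be fitted to any accuracy in polynomial time from a fixed power of $d$ observations. With a second interacting direction and three monotone pieces, statistical-query algorithms lose this property as soon as the covariance of the curve may depend on the covariates. For weak dependence, the optimal error along $n=d^K$ is then $n^{-\Theta(1/\log d)}$.

The upper bounds concern prediction, the identity link and observed features. Their exponents are not optimized, and the constants are too large for the tree to be a practical proposal. The lower bounds use a binary response. They do not cover homoscedastic Gaussian errors, or a fixed number of features with a positive conditional density. The optimal rate under strong dependence also remains open.

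## Appendix: Proofs

In A.1–A.3, constants depend only on $(k,r,B)$ and on their subscripts. Stochastic order symbols refer to fixed $D$ and $T$, and are uniform over the model.

### A.1 Properties of the Partition

Write $L=\beta^{\mathrm T}Z$, $\Gamma=(\alpha_1,\dots,\alpha_r)$ and $S=(S_1,\dots,S_r)^{\mathrm T}$. Then $V=E(\Phi\mid Z)=(M_0,M,\nu,\Sigma-I)$, where
$$M_0=L+\nu^{\mathrm T}\alpha(U),\qquad M=\nu L+\Sigma\alpha(U).$$
Thus $\|V\|\le C(1+|L|)$ and $E\|V\|^4\le C$.

Let $\mathcal P$ be a finite partition of $\mathbb R^d$. A bar denotes conditional expectation given the cell containing $Z$. Define
$$
\kappa_A=\sup_{a\ne0}\frac{\|E\{f_a(V-\bar V)\mid A\}\|}{\{\|a\|^2+E(f_a^2\mid A)\}^{1/2}},\qquad
\Delta=\Delta(\mathcal P)=\sum_A\Pr(A)\kappa_A^2.
$$
Put $\Lambda=\Gamma^{\mathrm T}(\Sigma-\bar\nu\nu^{\mathrm T})\Gamma$, so that $\|\Lambda-I\|\le\delta+\delta^2\le3/4$. Finally, let
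$$
y=\bar\Lambda^{-1}\,\overline{\Lambda S(U)},\qquad e=S(U)-y,\qquad \alpha_*=\alpha_0+\Gamma y,\qquad \mu_{\mathcal P}=\bar L+\alpha_*^{\mathrm T}\xi.
$$
The vectors $y$, $e$ and $\alpha_*$ are bounded by $C$, and $\overline{\Lambda e}=0$.

**LEMMA 1** *(a) In each cell, let $\pi$ be a vector of $r$ univariate polynomials of degree at most $D-1$, with all coefficients bounded by $C_\pi$ in every cell. Then*
$$|E\{\pi(U)^{\mathrm T}\Lambda e\}|\le C_DC_\pi\sqrt\Delta.$$

*(b) $\mathrm{Err}(\mu_{\mathcal P})\le C(E\|e\|^2+\sqrt\Delta)$.*

*Proof.* (a) Let $F=\Gamma^{\mathrm T}\{M-\bar\nu M_0-(\Sigma-\bar\nu\nu^{\mathrm T})\alpha_*\}$. Within a cell, $F$ is an affine function of $V$ whose linear part has norm at most $C$. Substituting for $M$ and $M_0$ gives $F=\Gamma^{\mathrm T}(\nu-\bar\nu)L+\Lambda e$. Since $\overline{\Lambda e}=0$,
$$\Lambda e=(F-\bar F)-\Gamma^{\mathrm T}(\nu-\bar\nu)L+\Gamma^{\mathrm T}\,\overline{(\nu-\bar\nu)L}.$$
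Multiply by $\pi(U)^{\mathrm T}$ and average within a cell. Apply the definition of $\kappa_A$ to the three terms, with the polynomials $\pi_l(U)$, $\pi_l(U)L$ and $L$ respectively. Their coefficient vectors have norm at most $C_DC_\pi$, $C_DC_\pi$ and $B$. Now sum over cells, using the Cauchy–Schwarz inequality and the bounded moments of $U$ and $L$.

(b) We have $M_0-\nu^{\mathrm T}\alpha_*=L+\nu^{\mathrm T}\Gamma e$. By the definition of $\kappa_A$, the average within-cell covariance of the left side with $L$ is at most $C\sqrt\Delta$. Hence
$$E(L-\bar L)^2\le C\sqrt\Delta+\delta E(|L-\bar L|\,\|e\|),$$
and so $E(L-\bar L)^2\le C\sqrt\Delta+E\|e\|^2$. The claim follows from $\mu-\mu_{\mathcal P}=L-\bar L+e^{\mathrm T}\Gamma^{\mathrm T}\xi$ and (C3). ∎

**LEMMA 2** *If $n\ge d^{2D+3}$, then*
$$\min_{s<T}\Delta(\mathcal P_s)\le C/T+o_p(1),\qquad \mathrm{Err}(\hat\mu)\le\min_{s\le T}\mathrm{Err}(\mu_{\mathcal P_s})+o_p(1).$$

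*Proof.* There are at most $N_T=(2T^2+1)^T$ cells. Condition on the earlier rounds. Every average used in the current round is that of a cell indicator times a variable with second moment at most $C_D$. Each therefore has root mean squared error $O(d^{-D-3/2})$.

Consider a cell with $\Pr(A)\ge1/(N_TT^2)$. The matrices involved have $O(d^{2D+2})$ entries. Moreover $\|\bar V\|=O(1)$, $\|\bar\phi\|=O(d^{D/2})$ and $\|\overline{\phi\phi^{\mathrm T}}\|_F=O(d^D)$. Thus $\hat G_A$ and $\hat H_A$ are within $o_p(1)$ of their population versions in Frobenius norm. The population version of $\hat H_A$ dominates $I$, so $f=f_{\hat a}$ satisfies
$$E(f^2\mid A)\le1+o_p(1),\qquad \|E\{f(V-\bar V)\mid A\}\|\ge\kappa_A-o_p(1).$$

Let $\tilde f$ be the rounded and clipped version of $f$. Then $|\tilde f|\le|f|$ and $|f-\tilde f|\le1/T+|f|1(|f|>T)$. Define
$$v_A^4=E(\|V-\bar V\|^4\mid A),\qquad g_A^2=E\{\|E(V\mid\mathcal P_s)-\bar V\|^2\mid A\}.$$
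The function $\tilde f$ is constant on the new cells. The inequalities of Hölder and Markov therefore give
$$\kappa_A\le2g_A+3T^{-1/2}v_A+o_p(1).$$

We always have $\kappa_A\le v_A$, and $\sum_A\Pr(A)v_A^4\le C$. The remaining cells have total probability at most $T^{-2}$, so they contribute at most $C/T$ to $\Delta$. Consequently
$$\Delta(\mathcal P_{s-1})\le C\{E\|E(V\mid\mathcal P_s)\|^2-E\|E(V\mid\mathcal P_{s-1})\|^2\}+C/T+o_p(1).$$
Averaging over $s$ proves the first claim.

In Stage 2, omit the term $Y^2$ from the criterion. The empirical and population criteria then differ by $o_p(1)$, uniformly over coefficient vectors of norm at most $\log d$. Since $\mathcal P_T$ refines $\mathcal P_s$, the function $\mu_{\mathcal P_s}$ is feasible after $\bar L$ is replaced by zero wherever $|\bar L|>\frac12\log d$. This changes its error by $o(1)$, because $EL^4\le C$. ∎

We shall also use an elementary consequence of (C1.2). For any $y_l$, the function $S_l-y_l$ changes sign at most $k$ times. Hence there is a set $\mathcal X_l$ of at most $k$ of its zeros, and a choice of sign, such that
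$$\pm\{S_l(u)-y_l\}\prod_{x\in\mathcal X_l}(u-x)\ge0\qquad\text{for all }u. \tag{A.1}$$

### A.2 Proof of Theorem 1

In both cases $\Lambda$ is diagonal, with entries at least $1/4$. In each cell take
$$\pi_l(u)=\pm\prod_{x\in\mathcal X_l}\frac{u-x}{1+|x|},$$
with the sign from (A.1). Its coefficients are bounded by one, and $\pi_le_l\ge0$.

Suppose that $|u|\le R$ and $|e_l(u)|\ge\epsilon$. For each $x\in\mathcal X_l$ we have $|u-x|\ge\epsilon/B$ and $1+|x|\le1+R+|u-x|$. Thus $|\pi_l(u)|\ge c_{\epsilon,R}>0$, and Lemma 1(a) gives
$$\Pr(|e_l|\ge\epsilon,\ |U|\le R)\le C_{\epsilon,R}\sqrt\Delta.$$
It follows that
$$E\|e\|^2\le r\epsilon^2+C\exp(-R^2/B^2)+C_{\epsilon,R}\sqrt\Delta.$$
Choose $\epsilon$ small, then $R$ large, then $T$ large, and apply Lemmas 1(b) and 2. ∎

### A.3 Proof of Theorem 2

Let $N$ be a large integer, and put
$$\epsilon=2^{-N},\qquad R=2^N,\qquad a=4rk+1,\qquad \epsilon_1=\epsilon^a.$$

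*Step 1: A rational sign function.* Following Newman (1964), define
$$
\mathcal N(x)=\prod_{j=-aN}^{N}(x+2^j)^{2k},\qquad Q_0(x)=\mathcal N(x)+\mathcal N(-x),\qquad s(x)=\frac{\mathcal N(x)-\mathcal N(-x)}{Q_0(x)}.
$$
The function $s$ is odd, with $0\le s(x)\le1$ for $x\ge0$. If $\epsilon_1\le x\le2R$, then $2^j\le x\le2^{j+1}$ for some $j$ in the product. Hence $\mathcal N(-x)/\mathcal N(x)\le9^{-k}$ and $s(x)\ge1-2\cdot9^{-k}$.

Fix a cell and write $e(u)=S(u)-y$. Delete from $\mathcal X_l$ the points outside $[-R,R]$. After adjusting the sign, (A.1) still holds on $[-R,R]$. Put $\sigma_l(u)=\pm\prod_{x\in\mathcal X_l}s(u-x)$.

On $[-R,R]$ we have $\sigma_le_l\ge0$. We also have $\sigma_le_l\ge\frac34|e_l|$, unless $u$ is within $\epsilon_1$ of $\mathcal X_l$, in which case $|e_l|\le B\epsilon_1$. By the bound on $\delta$,
$$|\sigma^{\mathrm T}(\Lambda-I)e|\le\sqrt r(\delta+\delta^2)\|e\|\le\|e\|/4.$$

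Let $\mathcal X^*$ consist of those $x\in\bigcup_l\mathcal X_l$ with $\|e(x)\|\le\epsilon$. We claim that
$$\sigma^{\mathrm T}\Lambda e\ge\|e\|/4\qquad\text{if }|u|\le R\text{ and }\mathrm{dist}(u,\mathcal X^*)\ge\epsilon_1. \tag{A.2}$$
If $u$ is at distance at least $\epsilon_1$ from every $\mathcal X_l$, the left side is at least $\|e\|/2$. Otherwise $u$ is within $\epsilon_1$ of a point at which $\|e\|>\epsilon$. Then $\|e(u)\|\ge\epsilon/2$, and the left side is at least $\|e\|/2-rB\epsilon_1\ge\|e\|/4$ for large $N$.

*Step 2: Clearing denominators.* Let $Q(u)=\prod_l\prod_{x\in\mathcal X_l}Q_0(u-x)$. Its degree is at most $CN$. Since $Q_0\ge\mathcal N(0)$, there is an integer $C_1$ such that $2^{-C_1N^2}\le Q\le2^{C_1N^2}$ on $[-R,R]$. With $N_1=(C_1+1)N$, define
$$
w(u)=Q(u)\prod_{x\in\mathcal X^*}(u-x)^{2N_1},\qquad \pi=w\sigma,\qquad w_*=2^{-C_1N^2}\epsilon^{4rkN_1}.
$$
Then $w$ and the components of $\pi$ are polynomials of degree at most $C_2N$, with coefficients bounded by $C_N$. The weight $w$ has three properties.

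(i) Suppose that $|u|\le R$ and $\|e(u)\|\ge2\epsilon$. Then $\mathrm{dist}(u,\mathcal X^*)\ge\epsilon/(B\sqrt r)\ge\epsilon^2$. So (A.2) applies, and $w(u)\ge w_*$.

(ii) Suppose that $|u|\le R$ and $\mathrm{dist}(u,\mathcal X^*)<\epsilon_1$. Since $2R\le\epsilon^{-2}$,
$$w(u)\le2^{C_1N^2}\epsilon^{2N_1(a-2rk)}=2^{-2N^2}w_*\le\epsilon^2w_*.$$

(iii) For $|u|>R$ we have $w(u)\le(4|u|)^{C_2N}$. Since $w_*\ge2^{-CN^2}$, (C2) gives, for large $N$,
$$E\{w(U)1(|U|>R)\}\le\exp(CN^2-4^N/C)\le\epsilon^2w_*.$$

*Step 3: Conclusion.* Take $N=\lfloor(D-1)/C_2\rfloor$. The quantity $\sigma^{\mathrm T}\Lambda e$ is bounded everywhere. Lemma 1(a), (A.2) and (i)–(iii) therefore yield
$$\tfrac14w_*E\{\|e\|1(\|e\|\ge2\epsilon,\ |U|\le R)\}\le C\epsilon^2w_*+C_D\sqrt\Delta.$$
Because $e$ is bounded and $\Pr(|U|>R)\le C\epsilon^2$, we obtain
$$E\|e\|^2\le C4^{-N}+C_D\sqrt\Delta.$$
When $D$ is too small for $N$ to be large, this holds after enlarging $C$. Lemmas 1(b) and 2, with $T$ large, complete the proof. ∎

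### A.4 Construction of the Interaction Functions

In this section $U\sim N(0,1)$, with density $\varphi$. Since $g^{-1}$ is odd, for $\xi\in\{-1,1\}^2$ we can write
$$g^{-1}(S_1\xi_1+S_2\xi_2)=\tilde S_1\xi_1+\tilde S_2\xi_2,\qquad \tilde S_{1,2}=\tfrac12\{g^{-1}(S_1+S_2)\pm g^{-1}(S_1-S_2)\}.$$
If $|S_1|,|S_2|\le1/2$, the mean value theorem shows that $\tilde S_l$ equals $S_l$ times a factor in $[1/4,1]$. For the identity link, $\tilde S_l=S_l$.

**LEMMA 3** *For $J\ge1$ and $0<\eta\le1/2$, there are $S_1,S_2$ as in Theorem 3(a), vanishing outside $(-1,1)$, and a function $\rho$ with $|\rho|\le\eta$, such that for all polynomials $q$ of degree at most $J$,*
$$E(\rho q)=E\{(\tilde S_1+\rho\tilde S_2)q\}=E\{(\tilde S_2+\rho\tilde S_1)q\}=0. \tag{A.3}$$
*Moreover $ES_2^2\ge\exp(-C_\eta J)$.*

*Proof.* Expansion in the Legendre polynomials of $[1,2]$ gives an absolute constant $C_0>1$ such that
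$$\sup_{[-1,1]}|q|\le C_0^J\int_1^2|q|\varphi\qquad\text{whenever }\deg q\le J. \tag{A.4}$$
Let $\lambda\ge16$, and put $x_i=C_0^{-J}\lambda^{i-J}$ for $-1\le i\le J$.

Fix a smooth even function $b$ that equals one on $[0,1/2]$, is nonincreasing on $[0,\infty)$, and vanishes on $[1,\infty)$. Fix a smooth, odd, nondecreasing function $\zeta$ that equals one on $[1,\infty)$. For $0\le i\le J$ define
$$b_i(x)=c\,x_{-1}^2\,\lambda^{-i^2/2-i}\,b(x/x_i),$$
and set
$$S_1=\sum_{i\text{ odd}}b_i,\qquad S_2(x)=\zeta(x/x_{-1})\sum_{i\text{ even}}b_i(x).$$
Every $b_i$ is constant on $[-x_{-1},x_{-1}]$. Hence $S_1$ is even with two monotone pieces, and $S_2$ is odd with three. The bounds in Theorem 3(a) hold for a small absolute constant $c$.

The amplitudes are chosen so that the $j$th bump dominates the $j$th moment. Indeed, $I_{ij}=\int_0^\infty b_i(x)x^j\,dx$ satisfies $I_{ij}/I_{jj}=\lambda^{-(i-j)^2/2}$. It follows that
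$$\sum_{i\ne j}I_{ij}\le3\lambda^{-1/2}I_{jj},\qquad \int_0^{x_{j-1}}b_j(x)x^j\,dx\le(2/\lambda)^{j+1}I_{jj}. \tag{A.5}$$

On $[-x_J,x_J]$, let $\rho$ be odd, equal to zero on $[0,x_{-1}]$, and equal to an unknown $\rho_i$ on $(x_{i-1},x_i]$ for $0\le i\le J$. Then $\tilde S_1+\rho\tilde S_2$ is even and $\tilde S_2+\rho\tilde S_1$ is odd. The last two conditions in (A.3) thus reduce to $J+1$ linear equations, indexed by $0\le j\le J$:
$$
\int_0^\infty(\tilde S_1+\rho\tilde S_2)x^j\varphi=0\quad(j\text{ even}),\qquad
\int_0^\infty(\tilde S_2+\rho\tilde S_1)x^j\varphi=0\quad(j\text{ odd}).
$$
In equation $j$, the bump $b_j$ belongs to the function that multiplies $\rho$. Divide this equation by $I_{jj}$. By (A.5):

- the coefficient of $\rho_j$ is at least $\varphi(1)/5$;
- the other coefficients are nonnegative and sum to at most $4\lambda^{-1/2}$;
- the constant term is at most $3\lambda^{-1/2}$.

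Take $\lambda=C/\eta^2$ with $C$ a large absolute constant. The system is then diagonally dominant, and its solution satisfies $\max_i|\rho_i|\le\eta$.

It remains to arrange that $E(\rho q)=0$. By (A.4),
$$\Big|\int_{-x_J}^{x_J}\rho q\varphi\Big|\le\eta x_J\sup_{[-1,1]}|q|\le\eta\int_1^2|q|\varphi.$$
The Hahn–Banach theorem in $L^1([1,2],\varphi)$ supplies values of $\rho$ on $[1,2]$, bounded by $\eta$, that cancel this functional. Set $\rho=0$ elsewhere. The other conditions are unaffected, because $S_1$ and $S_2$ vanish on $[1,2]$.

Finally, $S_2\ge cx_{-1}^2$ on $[x_{-1},x_0/2]$. Hence $ES_2^2\ge c'x_{-1}^5\ge\exp(-C_\eta J)$. ∎

### A.5 Proof of Theorem 3

Apply Lemma 3 with $J=\lceil4K\rceil$ and $\eta=\delta/2$. This gives part (a). The density of $P_\theta$ with respect to $P_0$ is
$$\ell_\theta=1+\rho\,\xi_1\xi_2+Y\xi_1(\tilde S_1+\rho\tilde S_2)+Y\xi_2(\tilde S_2+\rho\tilde S_1),$$
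with all functions evaluated at $\theta^{\mathrm T}Z$. It takes values in $[0,3]$. By (A.3), for each $(Y,\xi)$ the Hermite expansion of $\ell_\theta-1$ has no terms of degree at most $J$.

The rest of the argument is standard (Diakonikolas, Kane and Stewart, 2017; Brennan et al., 2021). In $L^2(P_0)$, Mehler's formula gives
$$\chi(\theta,\theta'):=\langle\ell_\theta-1,\ell_{\theta'}-1\rangle,\qquad|\chi(\theta,\theta')|\le4|\theta^{\mathrm T}\theta'|^{J+1}.$$
For independent uniform $\theta,\theta'$ and every integer $N\ge1$, it follows that
$$E|\chi|^N\le\{C_J(N/d)^{(J+1)/2}\}^N. \tag{A.6}$$

*Part (b).* Let $|h|\le1$, and let $N$ be the smallest even integer exceeding $\sqrt d$. Averaging over $\theta$ and using the Cauchy–Schwarz inequality,
$$
E(P_\theta h-P_0h)^N=\langle h^{\otimes N},E(\ell_\theta-1)^{\otimes N}\rangle\le(E\chi^N)^{1/2}\le\{C_Jd^{-(J+1)/8}\}^N.
$$
With $\tau=d^{-K/2}$, Markov's inequality shows that, for large $d$,
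$$\Pr(|P_\theta h-P_0h|>\tau)\le(C_Jd^{-1/8})^N\le e^{-2\sqrt d}.$$

Let the oracle answer $P_0h$ whenever that answer is valid, and $P_\theta h$ otherwise. Fix the random seed of the algorithm, and consider the run in which every answer is $P_0h$. Its queries and its output do not depend on $\theta$. Clip its output $\hat\mu$ to $[-1,1]$, which cannot increase the error, and append the query $Y\hat\mu$, whose $P_0$-mean is zero.

By a union bound, all these answers are valid with probability tending to one. On that event the actual run coincides with this run, and
$$\mathrm{Err}(\hat\mu)\ge P_\theta\mu^2-2P_\theta(Y\hat\mu)\ge ES_2^2/32-2\tau\ge e^{-CK}.$$
In addition, a unit vector chosen independently of $\theta$ has inner product at most $d^{-1/4}$ in absolute value with $\theta$, with probability tending to one.

*Part (c).* The statistic $W$ has Hoeffding components of order at most $\sqrt d$ under $P_0$. The components of orders $1,\dots,\lfloor\sqrt d\rfloor$ of the averaged likelihood ratio have total squared norm
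$$\sum_{1\le j\le\sqrt d}\binom njE\chi^j\le\sum_{j\ge1}\{C_Jd^{K-(J+1)/4}\}^j\to0,$$
by (A.6). The Cauchy–Schwarz inequality completes the proof. ∎

### A.6 Proof of Theorem 4

Let $J=\lceil4K\rceil$. First choose a law $\mathbb Q$ on $\mathbb R^2$ with the same moments as $N(0,I_2)$ up to degree $J$, whose density relative to that law is $(1+h_0)1(\|v\|\le B_0)$ with $|h_0|\le1/10$. To construct it, let $h_0$ be a polynomial times the indicator of the unit disc, and solve the linear equations that restore the moments lost by truncation. Those moments tend to zero as $B_0\to\infty$, so $h_0$ is small for large $B_0$.

For a unit vector $a=(a_1,a_2)^{\mathrm T}$, put $a^\sharp=(a_2,a_1)^{\mathrm T}$. The functions $1$ and $(a^{\mathrm T}v)v^\gamma$, $|\gamma|\le J$, are linearly independent in $L^2(\mathbb Q)$. Their span therefore contains a function $h_a$, continuous in $a$, with
$$E_{\mathbb Q}h_a=0,\qquad E_{\mathbb Q}\{h_a\,(a^{\mathrm T}v)\,q\}=E_{\mathbb Q}\{(a^{\sharp\mathrm T}v)\,q\}\quad(\deg q\le J).$$
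By compactness, $|h_a|\le C_J$ on the support of $\mathbb Q$.

Apply Lemma 3 with the identity link and a small $\eta$. Divide $S=(S_1,S_2)^{\mathrm T}$ by $B_0$, which preserves (A.3). Put $h(u,v)=\rho(u)h_{S(u)/\|S(u)\|}(v)$ where $S(u)\neq0$, and $h=0$ elsewhere. Under $N(0,1)\otimes\mathbb Q$, for $j\le J$ and $\deg q\le J$,
$$E\{(1+h)\,S(U)^{\mathrm T}v\;U^jq(v)\}=E\{(S+\rho S^\sharp)^{\mathrm T}v\;U^jq(v)\}=0. \tag{A.7}$$

Next, on $1\le u\le2$, add to $h$ a linear combination of the functions $u^j(v^\gamma-E_{\mathbb Q}v^\gamma)$, for $j\le J$ and $1\le|\gamma|\le J$. Choose it to make $h$ orthogonal to all these functions. Their Gram matrix on this strip is nonsingular, so the new $h$ still satisfies $|h|\le C_J\eta$. Equation (A.7) is unchanged, because $S=0$ on the strip. Moreover $E_{\mathbb Q}h(u,\cdot)=0$ for every $u$. Choose $\eta$ so that $|h|\le\delta/3$.

Let $Z\sim N(0,I_d)$. Given $Z$, let $v=\Gamma^{\mathrm T}\xi$ have law $\{1+h(U,\cdot)\}\mathbb Q$, and let the component of $\xi$ orthogonal to the columns of $\Gamma$ be independent and standard normal. Let $Y=\pm1$ have conditional mean $S(U)^{\mathrm T}v\in[-1,1]$. The conditional density of $\xi$ is at most $1.1\times7/6<3/2$ times the normal density, which gives (C2). We also have $\|\nu\|\le\delta/3$ and $\|\Sigma-I\|_F\le2\delta/3$, which gives (C3).

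Take as $P_0$ the law under which $(Z,\xi)$ is standard normal and $Y$ is an independent sign. The likelihood ratio $\ell$ lies in $[0,3]$. It depends on $(Z,\xi)$ through the three-column frame $O=\mathrm{diag}(\theta,\Gamma)$. For each $Y$, the function $\ell-1$ is orthogonal to all polynomials of degree at most $J$. The multivariate Hermite expansion therefore gives $|\chi|\le4\|O^{\mathrm T}O'\|^{J+1}$.

Each of the five nonzero entries of $O^{\mathrm T}O'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^d$. Hence (A.6) holds, and the proof of Theorem 3(b) applies. The resulting error is at least $\frac56E\|S(U)\|^2-2\tau$, and the first term is positive and depends only on $(K,\delta)$. ∎

### A.7 Proof of Theorem 5

For the lower bound, use Theorem 3 with the identity link. In (2) we have $\nu=0$ and $\|\Sigma-I\|_F=\sqrt2|\rho|\le\delta$, so $P_\theta\in\mathcal M_d(2,\delta)$. For $r>2$, append independent random signs as further features, with zero interaction functions.

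For the upper bounds, note that Lemma 2 uses the data only through polynomially many averages, each with error $O(d^{-D-3/2})$. Every variable averaged has second moment at most $C_D$. Truncating it at $\tau^{-1/2}$ and making one query estimates its mean with error $O(\tau^{1/2})$. Thus Theorems 1 and 2 hold for statistical-query algorithms with effective sample size at least $d^{4D+6}$. Take $D=k+1$ for part (a), and $D=\lfloor(K-6)/4\rfloor$ for part (b). ∎
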